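# Information bounds for contrast estimators of a hidden Gaussian autoregression: application to the Stochastic Volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a contrast estimator can be when a Gaussian AR(1) process is observed with additive noise of known law. The noise has a smooth positive density, four moments, and finite Fisher informations of orders one and two. For every parameter value, we give an explicit lower bound on the asymptotic covariance of all regular estimators built on blocks of $k+1$ consecutive observations.

It follows that no such estimator improves on the optimally weighted autocovariances of lags $0,\dots,k$ by more than a factor that depends only on the noise. For smooth log-concave noises we prove that our factor is the best possible. It equals $3\pi^4/4$ in the Stochastic Volatility model. For the same noises, the bound gives the Fisher information rate up to a relative error $O(\sigma)$, where $\sigma^2$ is the innovation variance, uniformly in the autoregressive coefficient. We also find the exact limit of the best efficiency, as a function of the block length, for long blocks and highly persistent states.

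## 1 Introduction

We consider the hidden stochastic model

$$
Y_i=X_i+\varepsilon_i,\qquad X_{i+1}=\phi X_i+\eta_{i+1},\tag{1}
$$

where $(\eta_i)$ and $(\varepsilon_i)$ are independent i.i.d. sequences, $\eta_i\sim\mathcal N(0,\sigma^2)$, and $\varepsilon_i$ has a known density $f$. The chain is stationary and only $Y_1,\dots,Y_n$ are observed. The parameter is $\theta=(\phi,\sigma^2)\in\Theta=(-1,1)\times(0,\infty)$.

Unless $f$ is Gaussian, the likelihood is generally a multiple integral, so one looks for cheaper criteria. El Kolei [EK13] minimizes an average of a function of $(Y_i,Y_{i+1})$ obtained by Fourier deconvolution. That paper proves asymptotic normality and reports simulations in which the estimator beats Quasi-Maximum Likelihood (QML). Related contrasts appear in [DST14, EKP15]. Yule–Walker estimators [Ch95], methods of moments [AS96] and composite likelihoods [NJKL11] also average a function of a few neighbouring observations. These methods are mostly compared by simulation, although closed-form efficiencies exist for particular composite likelihoods in Gaussian models [CHW24].

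We ask how much can be gained by changing the function that is averaged. For a given class of moment conditions, an abstract bound is provided by [Ha85]. Here the class contains all square integrable functions of a block. To our knowledge, its bound has not been evaluated in model (1) with non-Gaussian noise.

Our main result encloses this bound between two values of Bartlett's formula for sample autocovariances. One value uses the moments of the noise, and the other uses its inverse Fisher informations. The enclosure holds for every $\theta$ and every block length. Thus nonlinearity brings at most a bounded gain, whereas the gain from longer blocks is unbounded.

Several ideas come from earlier work.

- The projection argument is of Bhattacharyya type [Bh46]. For a single observation, our inequality reduces to a slight refinement of the second-order Stam inequality of Lions and Toscani [LT95]; see [Bo24, Theorem 1.5].
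- The inverse Fisher information acts as a noise variance in the continuous-time filtering limits of Nelson and Foster [NF94]. The efficiency constant for a diffusion in Gaussian noise is due to Gloter and Jacod [GJ01]. These works suggest the case $k=\infty$ of Theorem 3, and we claim no novelty for that constant. For recent likelihood theory with non-Gaussian noise, see [LAN26].
- The two limiting cases of the variational problem behind Theorem 3 occur in the design of realized kernels [BHLS08]. Our test statistics borrow the pre-averaging of [JLMPV09].

**Applications:** We treat both examples of [EK13].

*(i) Gaussian AR(1) with measurement noise.* Here $f$ is a centered Gaussian density.

*(ii) Stochastic Volatility (SV) model.* The returns are $R_i=e^{X_i/2}\xi_i$ with $\xi_i\sim\mathcal N(0,1)$. Then $Y_i=\log R_i^2-\mathbb E\log\xi_i^2$ follows (1) with centered log-chi-square noise.

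**Organization of the paper:** Section 1.1 defines the class of estimators and Section 1.2 states the bounds. Section 2 applies them to the examples, to QML and to the estimator of [EK13]. The proofs are in the appendices.

**Notations:** We put $\gamma^2=\sigma^2/(1-\phi^2)$. The autocovariances and the spectral density of $X$ are
$$r_j=\gamma^2\phi^{|j|},\qquad s(\omega)=\sigma^2|1-\phi e^{\mathrm i\omega}|^{-2}.$$
We write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g$ and $g^*(y)=\int e^{\mathrm ixy}g(x)\,dx$. The order on symmetric matrices is $\preceq$.

If $m$ is a function of a block and $m_j$ is its shift by $j$, then $\Omega(m)=\sum_{j\in\mathbb Z}\mathrm{Cov}(m_0,m_j)$ is its long-run variance. In $\nabla\mathbb E m$, the law is differentiated in $\theta$ while $m$ is held fixed. A dot denotes the derivative in a fixed direction $u\in\mathbb R^2$.

### 1.1 Procedure: estimators of finite range

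**Some assumptions.** Let $\rho=-f'/f$ and $\tau=f''/f$. Assumption **(L)** gives the lower bounds on variances and holds throughout. Assumption **(A)** is used only to show that they are attained.

**(L):** $f$ is positive and $C^2$, $\mathbb E\varepsilon=0$, and $\mathbb E[\varepsilon^4+\rho(\varepsilon)^2+\tau(\varepsilon)^2]<\infty$.

**(A):** In addition, $\rho$ is $C^2$ and $\rho'>0$. There are a constant $C_0$ and a function $B$, with all moments of $B(\varepsilon)$ finite, such that
$$(|\rho|+|\rho'|+|\rho''|)(x+y)\le B(x)e^{C_0|y|}\quad\text{for all }x,y.$$

We omit the argument $\varepsilon$ in expectations and set
$$v=\mathbb E\varepsilon^2,\qquad w=\mathrm{Var}(\varepsilon^2),\qquad a=\frac1{\mathbb E\rho^2},\qquad c_0=\frac4{\mathbb E\tau^2}.$$
We have $a\le v$, because $\mathbb E[\varepsilon\rho]=1$. We also define
$$\kappa=a\,\mathbb E[\rho\tau],\qquad \zeta=\tau-\kappa\rho,\qquad J=\mathbb E\zeta^2,\qquad c=\frac{4}{J+\kappa^2/(a+s(0))}.$$
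No density on $\mathbb R$ solves $f''=-\kappa f'$, so $J>0$. Only $c$ depends on $\theta$, and $c_0\le c\le4/J$.

**Definition 1.** Let $k\ge1$. An estimator has *range $k$* at $\theta$ if
$$\sqrt n(\hat\theta_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^{n-k}\psi(Y_i,\dots,Y_{i+k})+o_{\mathbb P}(1),$$
where $\mathbb E|\psi|^2<\infty$, $\mathbb E\psi=0$, and $\nabla\mathbb E\psi$ is the identity matrix.

The last condition is the usual regularity requirement. For a smooth contrast $m_\theta$, it comes from differentiating $\mathbb E_\theta[\nabla_\theta m_\theta]=0$. Under their usual regularity conditions, minimum contrast, moment and composite likelihood estimators based on blocks of length $k+1$ therefore have range $k$.

The information available at range $k$ is the matrix $\mathcal F_k$ defined by
$$u^\top\mathcal F_ku=\sup_m\frac{(u^\top\nabla\mathbb Em)^2}{\Omega(m)},$$
where $m$ ranges over the square integrable functions of $(Y_0,\dots,Y_k)$ and $0/0=0$. The next proposition, of a standard kind, explains its role.

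**Proposition 1.**

1. An estimator of range $k$ is asymptotically normal with covariance $\Omega(\psi)\succeq\mathcal F_k^{-1}$.
2. For any given $\theta$, there are estimators of range $k$ on all of $\Theta$ whose asymptotic covariance at $\theta$ is arbitrarily close to $\mathcal F_k^{-1}$.
3. Let $F_n$ be the Fisher information of $(Y_1,\dots,Y_n)$. Then $\mathcal F_\infty=\lim F_n/n$ exists, and $\mathcal F_k$ increases to $\mathcal F_\infty$.

**The benchmark.** Let $\mathcal P_k$ be the space of real even trigonometric polynomials $p(\omega)=\sum_{|j|\le k}p_je^{\mathrm ij\omega}$, and let $\mathcal P_\infty=\bigcup_k\mathcal P_k$. For $\alpha,\mu>0$, define

$$
\begin{aligned}
Q_{\alpha,\mu}(p)&=2\langle p^2s^2\rangle+4\alpha\langle p^2s\rangle+2\alpha^2\sum_{j\ne0}p_j^2+\mu p_0^2\\
&=2\langle p^2(s+\alpha)^2\rangle+(\mu-2\alpha^2)\langle p\rangle^2,
\end{aligned}\tag{2}
$$

$$
u^\top\mathcal I_k(\alpha,\mu)u=\sup_{p\in\mathcal P_k}\frac{\langle p\dot s\rangle^2}{Q_{\alpha,\mu}(p)}.
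$$

For finite $k$, computing $\mathcal I_k$ amounts to inverting a matrix of order $k+1$.

By Bartlett's formula, $Q_{v,w}(p)$ is the long-run variance of $\sum_jp_jY_0Y_{|j|}$. Hence $\mathcal I_k(v,w)^{-1}$ is the asymptotic covariance of the optimally weighted method of moments based on the autocovariances of lags $0,\dots,k$. For $k=1$, this is the Yule–Walker estimator
$$\tilde\gamma^2=\frac1n\sum Y_i^2-v,\qquad\tilde\phi=\frac{1}{n\tilde\gamma^2}\sum Y_iY_{i+1},\qquad\tilde\sigma^2=\tilde\gamma^2(1-\tilde\phi^2).$$

### 1.2 Information bounds for estimators of finite range

**Theorem 1.** Assume **(L)** and let $M=\max(v^2/a^2,\ w/c_0)$. For every $\theta\in\Theta$ and every $1\le k\le\infty$,

$$
\mathcal I_k(v,w)\ \preceq\ \mathcal F_k\ \preceq\ \mathcal I_k(a,c)\ \preceq\ M\,\mathcal I_k(v,w).\tag{3}
$$

Under **(A)**, for each $k$, $M$ is the smallest constant such that $\mathcal F_k\preceq M\,\mathcal I_k(v,w)$ on all of $\Theta$.

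For pairs, which are the case of [EK13], the bound is elementary.

**Corollary 1.** Under **(L)**, the asymptotic variances of any estimator of range one satisfy

$$
\mathrm{avar}(\hat\phi)\ge(1-\phi^2)\Big(1+\frac{2a}{\gamma^2}\Big)+\frac{a^2+c\phi^2}{\gamma^4},
$$

$$
\mathrm{avar}(\hat\sigma^2)\ge2\sigma^4+4a\sigma^2(1+\phi^2)+4a^2\phi^2+c(1+\phi^2)^2.
$$

With $(v,w)$ in place of $(a,c)$, these expressions are the variances of the Yule–Walker estimator.

For $k=\infty$, the Sherman–Morrison formula applied to (2) gives

$$
\mathcal I_\infty(a,c)=\frac12\Big\langle\frac{\nabla s\,\nabla s^\top}{(s+a)^2}\Big\rangle-\frac{(c-2a^2)\,bb^\top}{4+2(c-2a^2)\langle(s+a)^{-2}\rangle},\qquad b=\Big\langle\frac{\nabla s}{(s+a)^2}\Big\rangle.\tag{4}
$$

This matrix is close to the true Fisher information rate whenever the innovations are small. The variance $\gamma^2$ of the state may be small or large.

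**Theorem 2.** Under **(A)**, there is a constant $C$, depending only on $f$, such that for every $\theta\in\Theta$
$$(1-C\sigma)\,\mathcal I_\infty(a,c)\ \preceq\ \mathcal F_\infty\ \preceq\ \mathcal I_\infty(a,c).$$

Our last theorem determines how long the blocks must be when the state is persistent. Put
$$\mathrm{eff}(t)=\frac{\sinh^2t-t^2}{\sinh t\cosh t+t},\qquad\mathrm{eff}(\infty)=1.$$
Note that $\mathrm{eff}(t)\sim t^3/6$ as $t\to0$.

**Theorem 3.** Assume **(A)** and fix $\gamma$. Let $\sigma\to0$ with $\phi=(1-\sigma^2/\gamma^2)^{1/2}$, and let $k\to\infty$ at any speed, the value $k=\infty$ being allowed. Then
$$[\mathcal F_k^{-1}]_{\sigma^2\sigma^2}\sim A:=\frac{8\sqrt a\,\sigma^3}{\mathrm{eff}(k\sigma/\sqrt a)},\qquad[\mathcal F_k^{-1}]_{\phi\phi}\sim1-\phi^2+\frac{A}{4\gamma^4}.$$
In particular, the best efficiency at range $k$, relative to $\mathcal F_\infty^{-1}$, has the following limits:

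- for $\sigma^2$, it tends to $\mathrm{eff}(t)$ if $k\sigma/\sqrt a\to t\in[0,\infty]$;
- for $\phi$, it tends to $\big(1+12a^2/(\gamma^2\lambda)\big)^{-1}$ if $k^3\sigma^2\to\lambda\in[0,\infty]$.

The critical block length is thus of order $(1-\phi)^{-1/3}$ for $\phi$, and of order $(1-\phi)^{-1/2}$ for $\sigma^2$. Both are much shorter than the correlation time $(1-\phi)^{-1}$. In all these statements, the sample size tends to infinity first.

We now describe the strategy. Because $X$ is Gaussian, the derivative in $\theta$ of the mean of a statistic depends only on its mean Hessian. Integration by parts shows that the mean Hessian and mean gradient also determine the projection of the statistic on an explicit space of quadratic variables. For a statistic of range $k$ the Hessian is banded, and Bessel's inequality gives (3).

For Theorem 2, we use the Brascamp–Lieb inequality to show that these projections are nearly functions of $Y$. For Theorem 3, we rescale (2) and solve the limiting variational problem. We then construct statistics that reach its value.

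## 2 Applications

### 2.1 The Gaussian AR(1) model with measurement noise

Assumption **(A)** holds, with $a=v$ and $c=c_0=w=2v^2$. All the terms of (3) coincide, as one can also see from a Hermite expansion. In this model no estimator of range one, including that of [EK13], has a smaller asymptotic variance than Yule–Walker.

### 2.2 The SV model

The density of $\log\xi^2$ is $(2\pi)^{-1/2}\exp(y/2-e^y/2)$. Therefore
$$\rho=\frac{\xi^2-1}2,\qquad\rho'=\rho''=\frac{\xi^2}2,\qquad\tau=\rho+\frac{\xi^4-6\xi^2+3}{4}.$$
Assumption **(A)** holds with $B=2(1+\xi^2)$ and $C_0=1$. The second and fourth cumulants of the noise are $\pi^2/2$ and $\pi^4$. Together with the orthogonality of Hermite polynomials, this gives
$$v=\frac{\pi^2}2,\quad w=\frac{3\pi^4}2,\quad a=c_0=2,\quad\kappa=1,\quad J=\frac32,\quad M=\frac{3\pi^4}4.$$

By Corollary 1, every estimator of range one has
$$\mathrm{avar}(\hat\sigma^2)\ge16\phi^2+2(1+\phi^2)^2.$$
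In the regime of Theorem 3, the inverse Fisher information for $\sigma^2$ is equivalent to $8\sqrt2\,\sigma^3$. So every estimator of range one has efficiency $O(\sigma^3)$.

Since $\mathrm{eff}(1.8)\approx0.5$ and $\mathrm{eff}(3.2)\approx0.9$, half of the information requires $k\approx2.5/\sigma$ in that limit. Nine tenths require $k\approx4.5/\sigma$.

### 2.3 Comparison with the other methods

#### 2.3.1 QML estimator

The QML estimator has the sandwich covariance [Du79, Ru94] given by

$$
z^\top\Sigma_{\rm QML}\,z=Q_{v,w}(p_z),\qquad p_z=\frac{z^\top\mathcal I_\infty(v,2v^2)^{-1}\nabla s}{2(s+v)^2},\qquad z\in\mathbb R^2.\tag{5}
$$

**Corollary 2.** In the SV model, $\Sigma_{\rm QML}\preceq\frac{3\pi^4}4\mathcal F_\infty^{-1}$ for every $\theta$. The constant cannot be lowered.

#### 2.3.2 The deconvolution contrast

Let $f_\theta$ be the $\mathcal N(0,\gamma^2)$ density, and put $l_\theta(x)=\phi xf_\theta(x)$ and $u_l(x)=l^*(-x)/(2\pi f^*(x))$. The contrast of [EK13] is
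$$m_\theta=\|l_\theta\|_2^2-2Y_1u^*_{l_\theta}(Y_0).$$
For $\phi\ne0$, the matrix $V=2\int\nabla l_\theta\nabla l_\theta^\top$ is invertible. Under the assumptions of [EK13, Theorem 1.1], the estimator has influence function $-V^{-1}\nabla_\theta m_\theta$ and asymptotic covariance
$$\Sigma_{\rm dec}=V^{-1}\Omega(\nabla_\theta m_\theta)V^{-1}.$$
It has range one, because $\mathbb E_{\theta'}\nabla_\theta m_\theta=2\int(l_\theta-l_{\theta'})\nabla l_\theta$.

For fixed $\phi$ and small $\gamma$, Corollary 1 shows that the smallest trace of the covariance at range one is of order $\gamma^{-4}$. The deconvolution contrast is exponentially far from this.

**Proposition 2.** In the SV model, fix $\phi\neq0$. There is $c_\phi>0$ such that $\mathrm{tr}\,\Sigma_{\rm dec}\ge c_\phi\exp\big(1/(2\gamma^2)\big)$ for all $\gamma\le1$.

### 2.4 Application to real data

In [EK13], the SV model is fitted to $n=759$ daily observations of two indices. The table gives the half-widths of the 95% intervals reported there. It also gives the smallest half-widths $1.96\sqrt{\mathrm{avar}/n}$ allowed by Corollary 1 at the reported estimates, rounded down.

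| Index | $(\hat\phi,\hat\sigma^2)$ | $\phi$: reported | $\phi$: bound | $\sigma^2$: reported | $\sigma^2$: bound |
|---|---|---|---|---|---|
| FTSE | (0.69, 0.27) | 0.027 | 0.34 | 0.093 | 0.28 |
| S&P 500 | (0.78, 0.13) | 0.071 | 0.52 | 0.102 | 0.29 |

The reported intervals are too short to be the plug-in asymptotic intervals of any estimator of range one. This remains true for $n=1000$, the value given in one table caption of [EK13].

### 2.5 Summary and conclusions

In the SV model, the contrast of [EK13] can be improved by an exponential factor when the signal is weak, and Yule–Walker already achieves such an improvement. Any further change of the contrast gains at most $3\pi^4/4$, as long as only consecutive pairs are used. For persistent volatility, the main loss comes from the block length, and Theorem 3 measures it exactly in the limit.

Our proofs use the Gaussian law of the hidden chain. They do not cover the nonlinear dynamics that [EK13] also allows.

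## Appendix A. Tools

We use three published results.

**Maximal correlation** [KR60]. For two jointly Gaussian vectors, the largest correlation between square integrable functions equals the largest correlation between linear functions.

**Central limit theorem** [Hn73]. Let $(\mathcal G_j)$ be generated by an i.i.d. sequence, and let $P_j=\mathbb E[\,\cdot\,|\mathcal G_j]-\mathbb E[\,\cdot\,|\mathcal G_{j-1}]$. Suppose $m$ is centered, square integrable, $\mathcal G_k$-measurable for some $k$, and $\sum_j\|P_jm\|_2<\infty$. Then $n^{-1/2}\sum_{j=1}^nm_j$ converges in law to $\mathcal N(0,\Omega(m))$.

**Brascamp–Lieb inequality** [BL76, Theorem 4.1]. Consider a density proportional to $e^{-\Psi}$ on $\mathbb R^N$, where $\Psi$ is $C^2$ with positive definite Hessian. Every $C^1$ function $g$ of finite variance satisfies $\mathrm{Var}\,g\le\mathbb E[\nabla g^\top(\nabla^2\Psi)^{-1}\nabla g]$.

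**Lemma 1.** Let $m$ be a square integrable function of $(X_i,\varepsilon_i)_{0\le i\le k}$.

1. The central limit theorem holds for $m$, and
$$\sum_j|\mathrm{Cov}(m_0,m_j)|\le\Big(\sqrt{k+1}+\frac1{1-|\phi|}\Big)^2\mathrm{Var}\,m.$$
2. If $\phi\ge0$ and $m$ is unchanged when one constant is added to all the $X_i$, then $\Omega(m)\le(3k+1)\mathrm{Var}\,m$.

*Proof.* Center $m$, and let $\mathcal G_j$ be generated by $(\eta_i,\varepsilon_i)_{i\le j}$. By orthogonality, $\sum_{j=0}^k\|P_jm\|_2\le\sqrt{k+1}\,\|m\|_2$. For $j\ge1$, the Markov property and maximal correlation give $\|P_{-j}m\|_2\le|\phi|^j\|m\|_2$. Since $\sum_j|\mathrm{Cov}(m_0,m_j)|\le(\sum_j\|P_jm\|_2)^2$, the first claim follows.

For the second claim, let $\Gamma$ be the covariance matrix of $(X_0,\dots,X_k)$. Given the increments of this block, each $X_i$ in it has variance $1/(\mathbf 1^\top\Gamma^{-1}\mathbf 1)$, and
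$$\mathbf 1^\top\Gamma^{-1}\mathbf 1=\gamma^{-2}+k(1-\phi)^2/\sigma^2.$$
So the squared maximal correlation between $X_i$ and the increments is at most $k(1-\phi)/(1+\phi)$. For $j>k$, the Markov property then gives
$$|\mathrm{Cov}(m_0,m_j)|=\big|\mathrm{Cov}(\mathbb E[m_0|X_k],\mathbb E[m_j|X_j])\big|\le k\,\frac{1-\phi}{1+\phi}\,\phi^{j-k}\,\mathrm{Var}\,m.$$
The lags $|j|>k$ contribute at most $k\,\mathrm{Var}\,m$. The others contribute at most $(2k+1)\mathrm{Var}\,m$. ∎

The likelihood ratios of a Gaussian block are differentiable in $\mathbb L^2$. Hence every square integrable function $T$ of a block of $Y$ satisfies
$$u^\top\nabla\mathbb ET=\mathbb E[TS_X],$$
where $S_X$ is the score of the corresponding block of $X$ in the direction $u$. The score of the block of $Y$ is $\mathbb E[S_X|Y]$.

*Proof of Proposition 1.* We begin with the third claim. The Cramér–Rao inequality for $\sum_{j=1}^{n-k}m_j$ gives $u^\top\mathcal F_ku\le\liminf u^\top F_nu/n$. This is finite, because the information of $(X_1,\dots,X_n)$ is $O(n)$. Conversely, take for $m$ the score of $(Y_0,\dots,Y_k)$. Lemma 1 gives
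$$u^\top\mathcal F_ku\ge\big(\sqrt{k+1}+(1-|\phi|)^{-1}\big)^{-2}\,u^\top F_{k+1}u.$$
Since $\mathcal F_k$ increases with $k$, the third claim follows.

For the first claim, normality follows from Lemma 1. The choice $m=z^\top\psi$ gives $(u^\top z)^2\le(u^\top\mathcal F_ku)(z^\top\Omega(\psi)z)$. Applied to Yule–Walker, this shows that $\mathcal F_k$ is invertible. Now take $u=\mathcal F_k^{-1}z$.

For the second claim, the two coordinates of $m\mapsto\nabla\mathbb Em$ are bounded functionals for the seminorm $\Omega^{1/2}$. Their Riesz representers in the completion have Gram matrix $\mathcal F_k$, and bounded functions are dense by Lemma 1. So there is a bounded $\mathbb R^2$-valued $m$ for which both $\nabla\mathbb Em$ and $\Omega(m)$ are as close to $\mathcal F_k$ as we wish.

Put $\psi=(\nabla\mathbb Em)^{-1}m$. Let $\tilde\theta$ be the Yule–Walker estimator, set to a fixed point of $\Theta$ when it falls outside $\Theta$, and let $\tilde\psi$ be its influence function. Define
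$$\hat\theta=\tilde\theta+\frac1{n-k}\sum_{j=1}^{n-k}\psi_j-\mathbb E_{\tilde\theta}\psi.$$
At every parameter value, its influence function is $\psi-\mathbb E\psi+(\mathrm{Id}-\nabla\mathbb E\psi)\tilde\psi$, so it has range $k$. At the given $\theta$ this function equals $\psi-\mathbb E\psi$, whose long-run variance is close to $\mathcal F_k^{-1}$. ∎

## Appendix B. Proofs of the theorems

### B.1 A projection lemma

Here $X,\varepsilon,Y$ denote blocks of length $N$, and $\Gamma$ is the covariance matrix of $X$. We write $\rho_i=\rho(\varepsilon_i)$ and $\boldsymbol\rho=(\rho_i)$, and similarly for other functions of the noise.

Let $\mathcal E$ be the span of the six families
$$X_iX_j-\Gamma_{ij},\qquad X_i\rho_j,\qquad\rho_i\rho_j\ (i<j),\qquad X_i,\qquad\rho_i,\qquad\zeta_i.$$
Under **(L)**, $f'$ and $f''$ are integrable. Thus $f$ and $f'$ vanish at infinity, and $\mathbb E\rho=\mathbb E\tau=0$. Also $\mathbb E[\rho\zeta]=0$. The six families are therefore centered and mutually orthogonal.

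For a symmetric matrix $H$ and a vector $h$, define

$$
\begin{aligned}
U(H,h)={}&X^\top HX-\mathrm{tr}(H\Gamma)+2aX^\top H\boldsymbol\rho+a^2\sum_{i\ne j}H_{ij}\rho_i\rho_j\\
&+h^\top(X+a\boldsymbol\rho)+\frac1J\sum_i(2H_{ii}-\kappa h_i)\zeta_i .
\end{aligned}
$$

These variables form a subspace $\mathcal U$ of $\mathcal E$. By orthogonality,

$$
\begin{aligned}
\|U(H,h)\|_2^2={}&2\,\mathrm{tr}(H\Gamma H\Gamma)+4a\,\mathrm{tr}(H\Gamma H)+2a^2\sum_{i\ne j}H_{ij}^2\\
&+h^\top\Gamma h+a|h|^2+\frac1J\sum_i(2H_{ii}-\kappa h_i)^2 .
\end{aligned}\tag{6}
$$

**Lemma 2.** Let $T$ be a square integrable function of $Y$. Its orthogonal projection on $\mathcal E$ is a variable $U(H,h)\in\mathcal U$, and
$$u^\top\nabla\mathbb ET=\mathrm{tr}(\dot\Gamma H).$$
If $T$ is $C^2$ and bounded together with its first two derivatives, then $h_i=\mathbb E\,\partial_iT$ and $H_{ij}=\frac12\mathbb E\,\partial_i\partial_jT$.

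*Proof.* Start with such a smooth $T$, and define $h$ and $H$ by these formulas. Gaussian integration by parts in $X$ and ordinary integration by parts in $\varepsilon$ give

$$
\begin{gathered}
\mathbb E[T(XX^\top-\Gamma)]=2\Gamma H\Gamma,\qquad\mathbb E[TX\boldsymbol\rho^\top]=2\Gamma H,\qquad\mathbb E[T\rho_i\rho_j]=2H_{ij}\ \ (i\ne j),\\
\mathbb E[TX]=\Gamma h,\qquad\mathbb E[T\rho_i]=h_i,\qquad\mathbb E[T\zeta_i]=2H_{ii}-\kappa h_i .
\end{gathered}\tag{7}
$$

The variable $U(H,h)$ satisfies the same six identities, so it is the projection. Smooth $T$ are dense and $\mathcal U$ is closed, so every projection lies in $\mathcal U$.

Finally, the score $S_X=\frac12\mathrm{tr}\big(\Gamma^{-1}\dot\Gamma\Gamma^{-1}(XX^\top-\Gamma)\big)$ lies in $\mathcal E$. Hence $\mathbb E[TS_X]=\mathbb E[U(H,h)S_X]=\mathrm{tr}(\dot\Gamma H)$. ∎

We shall use (6) for long blocks. Fix $p\in\mathcal P_\infty$ and $\lambda\in\mathbb R$. Suppose that $H_{ij}=p_{i-j}$ and $h_i=\lambda$, except for a bounded number of bounded entries. Since $(r_j)$ is absolutely summable,

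$$
\frac{\|U(H,h)\|_2^2}N\to2\langle p^2s^2\rangle+4a\langle p^2s\rangle+2a^2\sum_{j\ne0}p_j^2+\lambda^2(s(0)+a)+\frac{(2p_0-\kappa\lambda)^2}J .\tag{8}
$$

The minimum over $\lambda$ of the sum of the last two terms is $cp_0^2$. So the minimum of the limit is $Q_{a,c}(p)$.

### B.2 Proof of the inequalities (3) and of Corollary 1

By monotone convergence, it suffices to treat finite $k$. The first inequality follows by taking $m=\sum_jp_jY_0Y_{|j|}$. The third follows from $Q_{v,w}\le MQ_{a,c}$, which holds term by term in the first line of (2).

For the second inequality, let $m\in C_c^\infty(\mathbb R^{k+1})$ and put
$$p_j=\frac12\sum_i\mathbb E\,\partial_i\partial_{i+j}m,\qquad\lambda=\sum_i\mathbb E\,\partial_im.$$
Then $p\in\mathcal P_k$, and Lemma 2 gives $u^\top\nabla\mathbb Em=\sum_jp_j\dot r_j=\langle p\dot s\rangle$.

Apply Lemma 2 also to $T=\sum_{j=1}^{N-k}m_j$. The corresponding $H$ and $h$ have the form required in (8). By Bessel's inequality, $\mathrm{Var}\,T\ge\|U(H,h)\|_2^2$. Dividing by $N$ and letting $N\to\infty$ gives $\Omega(m)\ge Q_{a,c}(p)$. Therefore
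$$(u^\top\nabla\mathbb Em)^2\le\big(u^\top\mathcal I_k(a,c)u\big)\,\Omega(m).$$
Both sides are continuous in $m\in\mathbb L^2$, by Lemma 1. So the inequality holds for every square integrable $m$, which proves (3).

For Corollary 1, consider
$$p^{(1)}=\frac{\cos\omega-\phi}{\gamma^2},\qquad p^{(2)}=1+\phi^2-2\phi\cos\omega.$$
They form a basis of $\mathcal P_1$, with $\langle p^{(1)}\nabla s\rangle=(1,0)$ and $\langle p^{(2)}\nabla s\rangle=(0,1)$. Hence the diagonal entries of $\mathcal I_1(\alpha,\mu)^{-1}$ are $Q_{\alpha,\mu}(p^{(1)})$ and $Q_{\alpha,\mu}(p^{(2)})$. The stated expressions follow from
$$2\langle(p^{(1)}s)^2\rangle=1-\phi^2,\qquad\langle(p^{(1)})^2s\rangle=\frac{1-\phi^2}{2\gamma^2},\qquad p^{(2)}s=\sigma^2.\qquad∎$$

### B.3 Proof of Theorem 2

In this subsection, $C$ denotes constants that depend only on $f$.

**Lemma 3.** Assume **(A)** and $\sigma\le1$. There are numbers $\epsilon_N$, with $\limsup_N\epsilon_N\le C\sigma$, such that
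$$\mathbb E\,\mathrm{Var}(U|Y)\le\epsilon_N\|U\|_2^2\quad\text{for all }U\in\mathcal U.$$

*Proof.* **Step 1: the posterior gradient.** Given $Y=y$, the density of $X$ is proportional to $\exp(-\frac12x^\top\Gamma^{-1}x)\prod_if(y_i-x_i)$. The Brascamp–Lieb inequality gives

$$
\mathbb E\,\mathrm{Var}(U|Y)\le\mathbb E\big[W^\top(\Gamma^{-1}+\mathrm{diag}(\rho_i'))^{-1}W\big],\qquad W_i=(\partial_{X_i}-\partial_{\varepsilon_i})U.\tag{9}
$$

Put $\delta=1-a\rho'$. Differentiating $U=U(H,h)$, we find

$$
W_i=\delta_i\Big(h_i+2(HX)_i+2a\sum_{j\ne i}H_{ij}\rho_j\Big)+2aH_{ii}\rho_i-\frac{2H_{ii}-\kappa h_i}J\,\zeta_i'.\tag{10}
$$

The three functions $\delta,\rho,\zeta'$ are centered. Indeed, integration by parts gives $\mathbb E\rho'=\mathbb E\rho^2$ and $\mathbb E\zeta'=\mathbb E[\zeta\rho]=0$.

**Step 2: marking the sites.** The matrix in (9) depends on the same variables as $W$, and $\rho'$ need not be bounded away from zero. We deal with both difficulties by marking sites at random, in a way that preserves the centering.

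Let the vector $\mathbf F$ list a basis of the span of $\delta,\rho,\zeta'$. Choose $R_0$ so that $\mathbb E[\mathbf F\mathbf F^\top1_{|\varepsilon|\le R_0}]$ is invertible. For $R>R_0$, put
$$\lambda_R=\mathbb E[\mathbf F\mathbf F^\top1_{|\varepsilon|\le R_0}]^{-1}\,\mathbb E[\mathbf F1_{|\varepsilon|\le R}],\qquad\varpi=\tfrac14\big(1_{[-R,R]}-\lambda_R^\top\mathbf F\,1_{[-R_0,R_0]}\big).$$
Then $\mathbb E[\varpi\mathbf F]=0$, and $\lambda_R\to0$ as $R\to\infty$. Fix $R$ so large that $0\le\varpi\le1/2$ and $q=\mathbb E\varpi>0$. Let $d=\min_{[-R,R]}\rho'>0$.

Given $(X,\varepsilon)$, draw independent Bernoulli variables $\chi_i$ with parameters $\varpi(\varepsilon_i)$. Then $\rho'_i\ge d\chi_i$. So the right side of (9) is at most $\mathbb E[W^\top\mathbf GW]$, where
$$\mathbf G=(\Gamma^{-1}+d\,\mathrm{diag}(\chi_i))^{-1}.$$
Given $\chi$, the variables $X,\varepsilon_1,\dots,\varepsilon_N$ are still independent, and the law of $X$ is unchanged. Each $\varepsilon_i$ has density $\varpi f/q$ or $(1-\varpi)f/(1-q)$. Both densities are at most $Cf$, and under both of them $\delta,\rho,\zeta'$ remain centered.

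**Step 3: conditional moments.** Put $\nu_i=h_i^2+(H\Gamma H)_{ii}+\sum_jH_{ij}^2$. By (10), $\mathbb E[W_i^2|\chi]\le C\nu_i$.

Let $i\ne j$. The variable $W_i$ has mean zero when $\varepsilon_i$ alone is integrated out. The only term of $W_j$ that involves $\varepsilon_i$ is $2aH_{ij}\delta_j\rho_i$. The same holds with $i$ and $j$ exchanged, so
$$\mathbb E[W_iW_j|\chi]=4a^2H_{ij}^2\,\mathbb E[\delta_i\rho_i|\chi]\,\mathbb E[\delta_j\rho_j|\chi].$$
Now $|\mathbf G_{ij}|\le(\mathbf G_{ii}+\mathbf G_{jj})/2$, and $\sum_i\nu_i\le C\|U\|_2^2$ by (6). We obtain
$$\mathbb E[W^\top\mathbf GW]\le C\sum_i\nu_i\,\mathbb E\mathbf G_{ii}\le C\big(\max_i\mathbb E\mathbf G_{ii}\big)\|U\|_2^2.$$

**Step 4: the diagonal of $\mathbf G$.** Suppose the marked coordinates of $X$ were observed with independent $\mathcal N(0,1/d)$ errors. Then $\mathbf G_{ii}$ would be the least mean square error for estimating $X_i$. In particular, $\mathbf G_{ii}\le\gamma^2$.

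By time reversal, we may assume $i\le(N+1)/2$. Let $\ell=\lceil1/\sigma\rceil$. With probability tending to one, uniformly in $i$, there are at least $\ell$ marked sites after $i$. Call the first ones $i+j_1<\dots<i+j_\ell$.

Estimate $X_i$ by averaging the observations at these sites, after multiplying them by $\phi^{j_1},\dots,\phi^{j_\ell}$ respectively. Since
$$\mathbb E(X_i-\phi^jX_{i+j})^2=\gamma^2(1-\phi^{2j})\le j\sigma^2,$$
we get $\mathbf G_{ii}\le\sigma^2j_\ell+1/(d\ell)$ on that event. The mean waiting time for $\ell$ marks is $\ell/q$. Therefore
$$\limsup_N\max_i\mathbb E\mathbf G_{ii}\le\frac{\sigma^2\ell}q+\frac1{d\ell}\le C\sigma.\qquad∎$$

We can now prove the theorem. The upper bound is part of (3). Taking $C\ge1$, we may assume $\sigma\le1$ and $C\sigma<1$.

Let $U^*$ be the projection of $S_X$ on $\mathcal U$. By Lemma 2, $S_X-U^*$ is orthogonal to every square integrable function of $Y$. So the score of $Y$ is $\mathbb E[U^*|Y]$, and
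$$u^\top F_Nu=\|U^*\|_2^2-\mathbb E\,\mathrm{Var}(U^*|Y)\ge(1-\epsilon_N)\|U^*\|_2^2.$$
For every $(H,h)\neq0$, we have $\|U^*\|_2^2\ge\mathrm{tr}(\dot\Gamma H)^2/\|U(H,h)\|_2^2$. Take $H_{ij}=p_{i-j}$ and $h_i=\lambda$, with the value of $\lambda$ that minimizes (8). This gives
$$\liminf_N\frac{\|U^*\|_2^2}N\ge\frac{\langle p\dot s\rangle^2}{Q_{a,c}(p)}.$$
Taking the supremum over $p\in\mathcal P_\infty$ ends the proof. ∎

### B.4 Proof that the constant of Theorem 1 is optimal

Take $\phi=0$, so that the $Y_i$ are independent. Put $\hat X_i=\mathbb E[X_i|Y_i]$ and $g(Y_i)=\mathbb E[X_i^2-\sigma^2|Y_i]/(2\sigma^4)$. The score in the direction $u$ is
$$u_1\sigma^{-2}\sum_i\hat X_i\hat X_{i+1}+u_2\sum_ig(Y_i).$$
The shifts of $m=u_1\sigma^{-2}\hat X_0\hat X_1+u_2g(Y_1)$ are martingale differences. Hence
$$u^\top\nabla\mathbb Em=\mathbb Em^2=\Omega(m)=u^\top\mathcal F_\infty u.$$
It follows that $\mathcal F_k=\mathcal F_\infty$ for all $k\ge1$.

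At $\phi=0$ we have $s=\sigma^2$ and $\nabla s=(2\sigma^2\cos\omega,1)$. So, for all $k\ge1$,
$$\mathcal I_k(\alpha,\mu)=\mathrm{diag}\Big(\frac{\sigma^4}{(\sigma^2+\alpha)^2},\ \frac1{2\sigma^4+4\alpha\sigma^2+\mu}\Big).$$
Let $\sigma\to0$, so that $c\to c_0$. By Theorem 2, the ratios of the diagonal entries of $\mathcal F_k$ to those of $\mathcal I_k(v,w)$ tend to $v^2/a^2$ and $w/c_0$. ∎

### B.5 Proof of Theorem 3

We use the coordinates $(\sigma^2,\gamma^2)$. A dot now denotes the derivative in $\sigma^2$ at fixed $\gamma$, so that
$$\dot\phi=-\frac1{2\phi\gamma^2},\qquad\dot r_j=-\frac{|j|}2\phi^{|j|-2}.$$
Let $\iota_k$ be the value of the quadratic form $\mathcal F_k$ in this direction. The main task is to show that

$$A\,\iota_k\to1.\tag{11}$$

By passing to subsequences, we may assume that $k\sigma/\sqrt a\to t\in[0,\infty]$.

Steps 1 to 3 treat the case $t<\infty$. In that case $k\sigma^2=O(1/k)$ and $\phi^k\to1$. Moreover, for $0<|y|\le\pi k$,

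$$
s(y/k)=\frac{\sigma^2}{(1-\phi)^2+4\phi\sin^2(y/2k)}\to\frac{at^2}{y^2},\qquad s(y/k)\le\frac C{y^2}.\tag{12}
$$

**Step 1: a variational problem.** For $K$ in the Sobolev space $H_0^2(-1,1)$, extended by zero, put
$$E_t(K)=\int(t^2K-K'')^2=\frac1{2\pi}\int|K^*(y)|^2(t^2+y^2)^2dy,\qquad\Lambda(t)=\sup_K\frac{K(0)^2}{E_t(K)}.$$
We claim that $\Lambda(t)=\mathrm{eff}(t)/(4t^3)$ for $t>0$, and $\Lambda(0)=1/24$.

Let $t>0$. After rescaling, $t^3\Lambda(t)$ is the value at $0$ of the Green function of $(1-d^2/dx^2)^2$ on $(-t,t)$, with pole at $0$ and with zero value and slope at $\pm t$. With $z=t-|x|$, this function is
$$\frac{t\sinh t\cdot z\sinh z-(\sinh t+t\cosh t)(z\cosh z-\sinh z)}{4(t+\sinh t\cosh t)}.$$
Indeed, it solves the homogeneous equation away from $0$ and satisfies the boundary conditions. At $0$, its first derivative vanishes and its third derivative jumps by one. Its value at $0$ is $\mathrm{eff}(t)/4$.

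For $t=0$, the Green function of $d^4/dx^4$ on $(-1,1)$ is $(1-|x|)^2(1+2|x|)/24$. This proves the claim.

In both cases the maximizer is even. Since $\Lambda$ is continuous on $[0,\infty)$, statement (11) is equivalent to
$$k^{-3}\iota_k\to\frac{\Lambda(t)}{2a^2}.$$

**Step 2: upper bound on the information.** Let $p\in\mathcal P_k$ attain the supremum defining $\mathcal I_k(a,c)$ in our direction, normalized by $k^3Q_{a,c}(p)=2a^2$. By Theorem 1,
$$k^{-3}\iota_k\le\frac1{2a^2}\Big(\sum_jp_j\dot r_j\Big)^2.$$
Let $P_k$ be the step function equal to $k^2p_j$ on the interval $|x-j/k|<1/(2k)$. By (2) and $c\ge c_0$, these functions are bounded in $\mathbb L^2$. Along a subsequence, they converge weakly to an even function $P$ supported in $[-1,1]$. Then

$$
kp(y/k)\to P^*(y)\ \text{ locally uniformly},\qquad\sum_jp_j\dot r_j\to-\frac12\int|x|P(x)\,dx.\tag{13}
$$

We first show that $P^*(0)=0$. On $|\omega|\le\sigma^2$, the function $s$ is at least a constant times $\sigma^{-2}$, and $kp(\omega)\to P^*(0)$ uniformly. If $P^*(0)\ne0$, then $k^3\langle p^2s^2\rangle$ would be at least of order $k\sigma^{-2}$. This contradicts the normalization.

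Thus $\int P=\int xP(x)\,dx=0$. The function $K(x)=-\frac12\int|x-z|P(z)\,dz$ therefore belongs to $H_0^2(-1,1)$, and $P^*(y)=y^2K^*(y)$. The second limit in (13) is $K(0)$.

Now use the first line of (2). Apply Fatou's lemma and (12) to its first two terms, and weak lower semicontinuity to the third. Removing the central step of $P_k$ does not change the weak limit. We obtain
$$1\ge\frac1{2\pi}\int P^*(y)^2\Big(\frac{t^4}{y^4}+\frac{2t^2}{y^2}+1\Big)dy=E_t(K).$$
Hence $K(0)^2\le\Lambda(t)$. The argument applies to every subsequence, so $\limsup k^{-3}\iota_k\le\Lambda(t)/(2a^2)$.

**Step 3: statistics that reach the bound.** Take finitely many functions $G_l,\tilde G_l\in C_c^\infty(0,1)$. Let $K$ be the even part of
$$x\mapsto\sum_l\int G_l(z)\tilde G_l(z+x)\,dz.$$
Such functions are dense among the even elements of $H_0^2(-1,1)$. To see this, use a partition of unity to write an even test function as $\sum_lK_l$, with $K_l\in C_c^\infty(-z_l,1-z_l)$ and $z_l\in(0,1)$. Then take $\tilde G_l=K_l(\cdot-z_l)$, and take for $G_l$ a narrow mollifier centered at $z_l$.

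Fix such a $K\neq0$. The constants below may depend on the functions chosen. For $x\in\mathbb R^{k+1}$, put
$$L_G(x)=\sum_{i=0}^kg_ix_i,\qquad g_i=G\Big(\frac ik\Big)-G\Big(\frac{i+1}k\Big),\qquad\Phi(x)=\frac1k\sum_lL_{G_l}(x)L_{\tilde G_l}(x).$$
Note that $g_i=O(1/k)$ and $\sum_ig_i=0$. With bars denoting means over $0\le i\le k$, define
$$Z_i=X_i+a\rho_i,\qquad\hat Z_i=\bar Y+a\rho(Y_i-\bar Y).$$
Our statistic is $m=\Phi(\hat Z)$. We compare it with the unobservable variable $\Phi(Z)$.

*The variable $\Phi(Z)$.* Write $\Phi(x)=x^\top Hx$ with $H$ symmetric, and put $p_j=\sum_iH_{i,i+j}$. Riemann sums give $k^2p_j=-K''(j/k)+O(1/k)$, uniformly in $j$. So (13) holds with $P=-K''$.

For $|y|\le\pi k$, summation by parts gives $|\sum_jg_je^{\mathrm ijy/k}|\le C|y|(1+|y|)^{-2}$. Hence $|kp(y/k)|\le Cy^2(1+|y|)^{-4}$.

The process $Z$ follows model (1) with noise $a\rho_i$, whose variance is $a$. By Bartlett's formula, $\Omega(\Phi(Z))=Q_{a,\mu}(p)$ with $\mu=\mathrm{Var}(a^2\rho^2)$. Since $k^3p_0^2\to0$, dominated convergence and (12) give

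$$
k^3\,\Omega(\Phi(Z))\to2a^2E_t(K),\qquad\sum_jp_j\dot r_j\to K(0).\tag{14}
$$

*The error $m-\Phi(Z)$.* Put $d_i=X_i-\bar X-\bar\varepsilon$, and recall that $\delta=1-a\rho'$. By Taylor's formula and **(A)**,
$$\hat Z_i-Z_i=-\delta_id_i+\mathcal R_i,\qquad|\mathcal R_i|\le aB(\varepsilon_i)e^{C_0|d_i|}d_i^2.$$
The variable $X_i-\bar X$ is centered Gaussian, with variance at most $2k\sigma^2=O(1/k)$. The noise is log-concave, so it has an exponential moment. For every fixed $q\ge1$ and all large $k$, we therefore have $\|d_i\|_q=O(k^{-1/2})$ and $\mathbb Ee^{q|d_i|}=O(1)$. Hölder's inequality gives $\|\mathcal R_i\|_4=O(1/k)$.

Next, write
$$\sum_ig_i\delta_id_i=\sum_ig_i\delta_i(X_i-\bar X)-\bar\varepsilon\sum_ig_i\delta_i.$$
Both terms are $O(1/k)$ in $\mathbb L^4$, by the Marcinkiewicz–Zygmund inequality given $X$ and by Hölder's inequality. Thus
$$\|L_G(\hat Z)-L_G(Z)\|_4=O(k^{-1}),\qquad\|L_G(Z)\|_4=O(k^{-1/2}),$$
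where the second bound uses $\sum_ig_i=0$. It follows that $\|m-\Phi(Z)\|_2=O(k^{-5/2})$.

This difference is unchanged when a constant is added to all the $X_i$. The second part of Lemma 1 gives $\Omega(m-\Phi(Z))=O(k^{-4})$. Since $\Omega^{1/2}$ is a seminorm, (14) yields $k^3\Omega(m)\to2a^2E_t(K)$.

*The derivative.* Let $S=\sum_{0\le i<j\le k}\dot r_{j-i}\rho_i\rho_j$, so that $\|S\|_2=O(k^2)$. Since $\dot r_0=0$, Lemma 2 and (7) show that the derivative of $\mathbb Em$ is $\mathbb E[mS]$. A direct computation gives $\mathbb E[\Phi(Z)S]=\sum_jp_j\dot r_j$. Hence
$$\mathbb E[mS]=\sum_jp_j\dot r_j+O(k^{-1/2})\to K(0).$$

We conclude that $\liminf k^{-3}\iota_k\ge K(0)^2/(2a^2E_t(K))$. By density and Step 2, (11) holds when $t<\infty$.

**Step 4: the case $t=\infty$.** Fix $t'\in(0,\infty)$. For small $\sigma$, $\iota_k$ is at least the information at range $\lfloor t'\sqrt a/\sigma\rfloor$. Letting $t'\to\infty$ in the result just proved gives $\liminf8\sqrt a\,\sigma^3\iota_k\ge1$.

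For the converse, we use $\mathcal F_k\preceq\mathcal I_\infty(a,c)$ in the original coordinates $(\phi,\sigma^2)$. There our direction is $(\dot\phi,1)$, with $\dot\phi$ bounded. Since $Q_{a,c}(p)\ge2\langle p^2s^2\rangle$,
$$[\mathcal I_\infty(a,c)]_{\phi\phi}\le\tfrac12\langle(\partial_\phi s/s)^2\rangle=\frac1{1-\phi^2}=O(\sigma^{-2}).$$
For the other diagonal entry, use (4) with $\partial_{\sigma^2}s=s/\sigma^2$. The substitution $\omega=\sigma y/\sqrt a$ and dominated convergence give
$$\Big\langle\frac{s^2}{(s+a)^2}\Big\rangle\sim\frac\sigma{2\pi\sqrt a}\int\frac{dy}{(1+y^2)^2}=\frac\sigma{4\sqrt a},\qquad\Big\langle\frac s{(s+a)^2}\Big\rangle=O(\sigma).$$
The denominator in (4) is at least $\min(4,2c_0/a^2)$, so the second term of (4) is $O(\sigma^{-2})$. Thus $[\mathcal I_\infty(a,c)]_{\sigma^2\sigma^2}\sim1/(8\sqrt a\,\sigma^3)$. The off-diagonal entry is $O(\sigma^{-5/2})$ by Cauchy–Schwarz. This proves (11).

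**Step 5: inversion of the matrix.** We return to the coordinates $(\sigma^2,\gamma^2)$ and put $A'=4\gamma^6/\sigma^2$. The statistic $Y_0^2$ satisfies
$$\nabla\mathbb EY_0^2=(0,1),\qquad\Omega(Y_0^2)=2\gamma^4\frac{1+\phi^2}{1-\phi^2}+4v\gamma^2+w\sim A'.$$
So $\mathcal F_k-\mathrm{diag}\big(0,1/\Omega(Y_0^2)\big)$ is positive semidefinite.

On the other hand, $[\mathcal F_k]_{\gamma^2\gamma^2}$ is at most the corresponding information rate of $X$, which is
$$\frac{(\partial\phi/\partial\gamma^2)^2}{1-\phi^2}=\frac{\sigma^2}{4\phi^2\gamma^6}\sim\frac1{A'}.$$
The semidefinite matrix above therefore has diagonal entries $(1+o(1))/A$ and $o(1/A')$. Its off-diagonal entry is then $o(1/\sqrt{AA'})$.

With $\Delta=\mathrm{diag}(\sqrt A,\sqrt{A'})$, we have shown that $\Delta\mathcal F_k\Delta$ tends to the identity. Hence $z^\top\mathcal F_k^{-1}z\sim Az_1^2+A'z_2^2$, uniformly in $z\ne0$. The choice $z=(1,0)$ gives the result for $\sigma^2$. The gradient of $\phi$, namely $z=\big(-1/(2\phi\gamma^2),\ \sigma^2/(2\phi\gamma^4)\big)$, gives the result for $\phi$.

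The limits of the efficiencies follow by comparison with $k=\infty$. For $\phi$, we use that $A\sim48a^2/k^3$ when $k\sigma\to0$, and that $A=O(\sigma^3+k^{-3})$ in general. ∎

## Appendix C. Proofs of the applications

### C.1 Proof of Corollary 2

The function $p_z$ in (5) satisfies $Q_{v,2v^2}(p_z)=z^\top\mathcal I_\infty(v,2v^2)^{-1}z$. In the SV model, a term-by-term comparison in (2) gives $Q_{v,w}\le3Q_{v,2v^2}$ and $Q_{v,2v^2}\le\frac{\pi^4}4Q_{a,c}$. By Theorem 1,
$$\Sigma_{\rm QML}\preceq3\,\mathcal I_\infty(v,2v^2)^{-1}\preceq\frac{3\pi^4}4\,\mathcal I_\infty(a,c)^{-1}\preceq\frac{3\pi^4}4\,\mathcal F_\infty^{-1}.$$
At $\phi=0$ and $z=(0,1)$, we have $p_z=1$. As $\sigma\to0$, the QML variance for $\sigma^2$ then tends to $w$. By Section B.4, $[\mathcal F_\infty^{-1}]_{\sigma^2\sigma^2}$ tends to $c_0$. The ratio tends to $w/c_0=3\pi^4/4$. ∎

### C.2 Proof of Proposition 2

At fixed $\gamma$, the function $l_\theta$ is linear in $\phi$. So the vector $z=(\phi,-2\phi^2\gamma^2)$ satisfies $z^\top\nabla l_\theta=l_\theta$. It follows that
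$$Vz=\nabla\|l_\theta\|_2^2=\nabla\big(\phi^2\gamma/(4\sqrt\pi)\big).$$
For $\gamma\le1$, the norm of this vector is at most $C_\phi/\gamma$. Therefore

$$
4\,\Omega\big(Y_1u^*_{l_\theta}(Y_0)\big)=(Vz)^\top\Sigma_{\rm dec}(Vz)\le C_\phi^2\gamma^{-2}\,\mathrm{tr}\,\Sigma_{\rm dec}.\tag{15}
$$

The function $u^*_{l_\theta}$ is bounded, and $\mathbb Eu^*_{l_\theta}(x+\varepsilon)=l_\theta(x)$ by Fourier inversion. Put $g(x)=\mathbb Eu^*_{l_\theta}(X_0+x)$. Then $\mathbb Eg(\varepsilon)=\mathbb El_\theta(X_0)=0$.

The variables $\varepsilon_{i+1}g(\varepsilon_i)$ are orthogonal, each with variance $v\,\mathbb Eg^2$. The covariance of $\varepsilon_{i+1}g(\varepsilon_i)$ with $Y_{j+1}u^*_{l_\theta}(Y_j)$ is $v\,\mathbb Eg^2$ if $j=i$, and zero otherwise. Bessel's inequality gives

$$\Omega\big(Y_1u^*_{l_\theta}(Y_0)\big)\ge v\,\mathbb Eg^2.\tag{16}$$

For real $y$,
$$\int g(x)f(x-y)\,dx=\mathbb El_\theta(X_0+y)=\frac{\phi\,y}{4\sqrt\pi\,\gamma}\,e^{-y^2/(4\gamma^2)}.$$
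Both sides are analytic in the strip $|\mathrm{Im}\,y|<\pi/2$, so the identity also holds at $y=\mathrm i$. The explicit form of $f$ gives
$$\int\frac{|f(x-\mathrm i)|^2}{f(x)}\,dx=(2\cos1-1)^{-1/2}<\infty.$$
By Cauchy–Schwarz,
$$\mathbb Eg^2\ge(2\cos1-1)^{1/2}\,\frac{\phi^2}{16\pi\gamma^2}\,e^{1/(2\gamma^2)}.$$
Together with (15) and (16), this proves the proposition. ∎

## References

[AS96] T. G. Andersen, B. E. Sørensen. GMM estimation of a stochastic volatility model: a Monte Carlo study. *J. Bus. Econom. Statist.* 14, 1996.

[BHLS08] O. E. Barndorff-Nielsen, P. R. Hansen, A. Lunde, N. Shephard. Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica* 76, 2008.

[Bh46] A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1946.

[Bo24] S. G. Bobkov. Fisher-type information involving higher order derivatives. arXiv:2412.10200.

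[BL76] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[Ch95] K. C. Chanda. Large sample analysis of autoregressive moving-average models with errors in variables. *J. Time Ser. Anal.* 16, 1995.

[CHW24] N. J. Y. Chua, F. K. C. Hui, A. H. Welsh. On the efficiency of composite likelihood estimation for Gaussian spatial processes. *Statist. Sinica* 34, 2024.

[DST14] J. Dedecker, A. Samson, M.-L. Taupin. Estimation in autoregressive model with measurement error. *ESAIM Probab. Stat.* 18, 2014.

[Du79] W. Dunsmuir. A central limit theorem for parameter estimation in stationary vector time series and its application to models for a signal observed with noise. *Ann. Statist.* 7, 1979.

[EK13] S. El Kolei. Parametric estimation of hidden stochastic model by contrast minimization and deconvolution. *Metrika* 76, 2013. arXiv:1202.2559.

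[EKP15] S. El Kolei, F. Pelgrin. Parametric inference of hidden discrete-time diffusion processes by deconvolution. arXiv:1512.08193.

[GJ01] A. Gloter, J. Jacod. Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5, 2001.

[Hn73] E. J. Hannan. Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete* 26, 1973.

[Ha85] L. P. Hansen. A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *J. Econometrics* 30, 1985.

[JLMPV09] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119, 2009.

[KR60] A. N. Kolmogorov, Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 1960.

[LAN26] Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise. arXiv:2612.36936.

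[LT95] P.-L. Lions, G. Toscani. A strengthened central limit theorem for smooth densities. *J. Funct. Anal.* 129, 1995.

[NF94] D. B. Nelson, D. P. Foster. Asymptotic filtering theory for univariate ARCH models. *Econometrica* 62, 1994.

[NJKL11] C. T. Ng, H. Joe, D. Karlis, J. Liu. Composite likelihood for time series models with a latent autoregressive process. *Statist. Sinica* 21, 2011.

[Ru94] E. Ruiz. Quasi-maximum likelihood estimation of stochastic volatility models. *J. Econometrics* 63, 1994.
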